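# A short proof of the set containment characterization for quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of Suzuki and Kuroiwa's dual characterization of the containment of a strict level set of a supremum of evenly quasiconvex functions in an open halfspace containing the origin. As in their theorem, the supremum has a strict minimum at the origin, and the infimum of the $H$-quasiconjugates is lower semicontinuous and achieves its maximum value at infinity. The proof consists of one separation and one minimization over a halfspace, and uses no biconjugates. The condition at the origin may be replaced by membership of the origin in the level set. For finitely many upper semicontinuous quasiconvex constraints, the condition on the quasiconjugates is not needed.

**Keywords** Set containment · Evenly quasiconvex function · $H$-quasiconjugate · Reverse convex set

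## 1 Introduction

The set containment problem asks for a dual test of whether one system of inequalities implies another. Mangasarian [6], motivated by knowledge-based data classification, solved it for linear and differentiable convex systems. Jeyakumar [5] treated infinitely many convex constraints. Strict inequalities were admitted by Goberna and Rodríguez [3] in the linear case, and by Goberna, Jeyakumar and Dinh [2] in the convex case.

For quasiconvex systems, the Fenchel conjugate gives way to quasiconjugates, such as those of Greenberg and Pierskalla [4] and Thach [12, 13]. Using Thach's notions, Suzuki and Kuroiwa [11] characterized containments in open halfspaces and in reverse convex sets. We take their Theorem 7 as the main result: under conditions (A1) and (A2) below, it expresses containment in an open halfspace as membership in an $H$-evenly convex hull. Their proof computes the quasiconjugate of a supremum as a biconjugate, and then develops a description of the level sets of biconjugates. Suzuki [9, 10] later studied further containments by means of $\lambda$-quasiconjugates, $\lambda$-semiconjugates and polar sets.

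In this paper we prove that theorem directly from the definitions. Its two sides turn out to be statements about all points of one and the same closed halfspace, so it is enough to compare them at a single point. The underlying polarity is due to Fenchel [1], and its use for conjugation is developed by Volle [14] and by Penot and Volle [7]. Our separation step is the one that occurs inside the proof of [11, Theorem 5]. Our contribution is the pointwise reduction, which makes the theory of biconjugates unnecessary. The characterizations in Theorems 6, 9 and 10 and Corollaries 2 and 3 of [11] follow in a few more lines.

## 2 Notation and preliminaries

Let $\overline{\mathbb R}=[-\infty,\infty]$. For $f:\mathbb R^n\to\overline{\mathbb R}$, we write $L(f,\le,t)=\{x\mid f(x)\le t\}$, and similarly for $<$ and $\ge$. Lower and upper semicontinuous are abbreviated to lsc and usc. Put

$$D(x)=\{w\in\mathbb R^n\mid \langle w,x\rangle\ge 1\}.$$

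Then $0\notin D(x)$, and

$$w\in D(x)\iff x\in D(w). \tag{1}$$

The open halfspaces containing $0$ are exactly the complements of the sets $D(x)$ with $x\ne0$.

**Definition 1** ([1]) A set is *evenly convex* if it is an intersection of open halfspaces. A function $f$ is *evenly quasiconvex* if $L(f,\le,t)$ is evenly convex for every $t\in\mathbb R$.

**Definition 2** ([11]) The *$H$-evenly convex hull* $\operatorname{Hec}S$ of a nonempty set $S$ is the intersection of all open halfspaces containing $S\cup\{0\}$. Also, $\operatorname{Hec}\emptyset=\emptyset$.

We use these definitions in the following form.

**(S)** *If $C$ is evenly convex, $0\in C$ and $x\notin C$, then $D(w)\cap C=\emptyset$ for some $w\in D(x)$.*

Indeed, some open halfspace contains $C$ but not $x$. It contains $0$, so it is the complement of some $D(w)$. Then $x\in D(w)$, and (1) applies.

**(H)** *For $u\neq0$, we have $u\in\operatorname{Hec}S$ if and only if $D(x)\cap S\ne\emptyset$ for every $x\in D(u)$.*

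Indeed, $u\notin\operatorname{Hec}S$ means that some $D(x)$ contains $u$ and misses $S$, and (1) applies again. If $S=\emptyset$, both sides are false.

**Definition 3** ([12]) The *$H$-quasiconjugate* of $f$ is given by

$$f^H(w)=-\inf_{y\in D(w)}f(y)\quad (w\ne0),\qquad f^H(0)=-\sup_{y\in\mathbb R^n} f(y).$$

**Definition 4** We write $f\in\Gamma^\infty$, and say that $f$ *achieves its maximum value at infinity*, if $f(x_k)\to\sup_{\mathbb R^n} f$ whenever $\|x_k\|\to\infty$.

Throughout, $f_i:\mathbb R^n\to\overline{\mathbb R}$, $i\in I$, are given functions, and

$$F=\sup_{i\in I}f_i,\qquad g=\inf_{i\in I}f_i^H.$$

The two conditions of [11] are:

- **(A1)** $F(x)>F(0)$ for all $x\ne0$.
- **(A2)** $g$ is lsc and $g\in\Gamma^\infty$.

## 3 Containment of a convex set in an open halfspace

Under (A1), the following statement is [11, Theorem 7]. The alternative hypothesis $F(0)<\beta$ requires no extra work.

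**Theorem 1** *Let $I$ be arbitrary, let every $f_i$ be evenly quasiconvex, and let $\beta\in\mathbb R$. Assume (A2), and assume either (A1) or $F(0)<\beta$. Then, for $v\ne0$ and $\alpha\in(0,\infty)$, the following are equivalent:*

(i) $L(F,<,\beta)\subset\{x\mid\langle v,x\rangle<\alpha\}$;

(ii) $v/\alpha\in\operatorname{Hec}L(g,\le,-\beta)$.

*Proof* Put $u=v/\alpha$ and $K=L(g,\le,-\beta)$. Statement (i) says that $F(x)\ge\beta$ for every $x\in D(u)$. By (H), statement (ii) says that $D(x)$ meets $K$ for every $x\in D(u)$. So it suffices to show, for each $x\ne0$, that

$$F(x)\ge\beta\iff D(x)\cap K\ne\emptyset. \tag{2}$$

If $w\in D(x)$, then $x\in D(w)$, so $f_i^H(w)\ge-f_i(x)$ for all $i$. Hence

$$g(w)\ge-F(x)\quad\text{for all } w\in D(x), \tag{3}$$

which proves "$\Leftarrow$".

Conversely, let $F(x)\ge\beta$. Either hypothesis gives $F(x)>F(0)$. For $t\in(F(0),F(x))$, choose $i$ with $f_i(x)>t$. The evenly convex set $L(f_i,\le,t)$ contains $0$ but not $x$. By (S), there is $w\in D(x)$ with $f_i>t$ on $D(w)$, so $g(w)\le f_i^H(w)\le-t$. Letting $t\uparrow F(x)$, we get

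$$\inf_{D(x)}g\le-F(x). \tag{4}$$

Since $-F(x)\le-\beta$, it remains to see that this infimum is attained. Take a minimizing sequence $\{w_k\}$ in the closed set $D(x)$. If it has a cluster point, that point is a minimizer, because $g$ is lsc. Otherwise $\|w_k\|\to\infty$, so $\inf_{D(x)}g=\sup_{\mathbb R^n}g$ because $g\in\Gamma^\infty$. In that case every point of $D(x)$ is a minimizer. □

Theorems 5 and 6 of [11], which the original proof requires, now appear as by-products.

**Corollary 1** *Let $I$ be arbitrary, let every $f_i$ be evenly quasiconvex, and assume (A1). Then $F^H=g^{HH}$ on $\mathbb R^n\setminus\{0\}$. Moreover, for $v\neq0$, $\alpha\in(0,\infty)$ and $\beta\in\mathbb R$, statement (i) of Theorem 1 is equivalent to $g^{HH}(v/\alpha)\le-\beta$.*

*Proof* The derivations of (3) and (4) use only even quasiconvexity and $F(x)>F(0)$. Together they give $g^H(x)=F(x)$ for all $x\ne0$. Since $0\notin D(u)$, it follows that $g^{HH}(u)=F^H(u)$ for $u\ne0$. Finally, (i) means $F^H(v/\alpha)\le-\beta$ by Definition 3. □

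For finitely many usc constraints, (2) can be checked without a limit. We use the standard fact that open convex sets are evenly convex [8, Theorem 11.2].

**Corollary 2** *Let $I$ be finite, let every $f_i$ be usc and quasiconvex, and let $\beta\in\mathbb R$. Assume either (A1) or $F(0)<\beta$. Let $J$ be arbitrary, and let $v_j\ne0$ and $\alpha_j\in(0,\infty)$ for $j\in J$. Then the following are equivalent:*

(i) $\{x\mid \forall i\in I,\ f_i(x)<\beta\}\subset\{x\mid\forall j\in J,\ \langle v_j,x\rangle<\alpha_j\}$;

(ii) $v_j/\alpha_j\in\operatorname{Hec}\bigcup_{i\in I}L(f_i^H,\le,-\beta)$ *for all* $j\in J$.

*Proof* As $I$ is finite, the left-hand set in (i) is $L(F,<,\beta)$, and the union in (ii) is $K=L(g,\le,-\beta)$. Treating each $j$ separately, we again need only (2), and "$\Leftarrow$" follows from (3).

Let $x\neq0$ and $F(x)\ge\beta$, so that $F(x)>F(0)$. Choose $i$ with $f_i(x)=F(x)$. The open convex set $\{y\mid f_i(y)<F(x)\}$ contains $0$ but not $x$. By (S), there is $w\in D(x)$ with $f_i\ge F(x)\ge\beta$ on $D(w)$. Thus $w\in K$. □

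This contains [11, Corollary 2]. There it is also assumed that each $f_i$ belongs to the class $\gamma^0$, that is, $f_i(x)\to\inf_{y\neq0}f_i(y)$ as $x\to0$ with $x\neq0$.

## 4 Containment of a convex set in a reverse convex set

For completeness we derive the reverse convex characterization. The separation argument in this section is that of [11, Theorem 9].

**Definition 5** ([13]) The *$R$-quasiconjugate* of $h$ is $h^R(w)=-\inf\{h(x)\mid\langle w,x\rangle\ge-1\}$.

**Theorem 2** *Let $I$ be finite, and let $h:\mathbb R^n\to\overline{\mathbb R}$ and all $f_i$ be usc and quasiconvex. Let $\alpha,\beta\in\mathbb R$ satisfy $L(h,<,\alpha)\ne\emptyset$ and $F(0)<\beta$. Then the following are equivalent:*

(i) $\{x\mid\forall i\in I,\ f_i(x)<\beta\}\subset L(h,\ge,\alpha)$;

(ii) *some $v\ne0$ satisfies $F^H(v)\le-\beta$ and $h^R(-v)\le-\alpha$;*

(iii) *some $v\ne0$ satisfies $v\in\operatorname{Hec}\bigcup_{i\in I}L(f_i^H,\le,-\beta)$ and $h^R(-v)\le-\alpha$.*

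*Proof* The sets $A=L(F,<,\beta)$ and $B=L(h,<,\alpha)$ are nonempty, open and convex, and (i) says that they are disjoint. Two such sets are disjoint exactly when they lie in opposite open halfspaces of some hyperplane [8, Theorem 11.3]. Since $0\in A$, this means that some $v\ne0$ satisfies

$$\langle v,a\rangle<1\ \ \text{for all } a\in A,\qquad \langle v,b\rangle>1\ \ \text{for all } b\in B.$$

The second condition is $h^R(-v)\le-\alpha$. The first is $F^H(v)\le-\beta$. By Corollary 2, the first is also equivalent to the hull condition in (iii). □

The equivalence of (i) and (ii) gives Theorems 9 and 10 of [11]. Applying the equivalence of (i) and (iii) to each member of an arbitrary family $\{h_j\}$ gives Corollary 3 of [11], without (A1) or the $\gamma^0$ assumption. The conditions written there as sums of sets are restatements of (ii) and (iii).

## 5 Discussion

Table 1 compares the two proofs of the main theorem. As above, $K=L(g,\le,-\beta)$.

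**Table 1** Ingredients of the two proofs

| Task | Proof in [11] | Present proof |
|---|---|---|
| Restating the two sides | Proposition 3, Theorem 4 | Definitions, as in (H) |
| Relating $F$ to $g$ | Theorem 5, using the conjugate of an infimum and $f_i^{HH}\le f_i$ off the origin | (3) and (4) |
| Locating the level sets of $g^{HH}$ | Theorem 3 (iii), (iv) | Not needed |
| Removing $\varepsilon$ from $\bigcap_{\varepsilon>0}\operatorname{Hec}L(g,<,-\beta+\varepsilon)$ | Theorem 3 (v) | Not needed |
| Compactness | Proposition 4, on the stability of containments under a change of level | $g$ has a minimum on $D(x)$ |

One might try instead to apply Fenchel's polarity to the sets $L(f_i,<,\beta)$. This does not give Theorem 1 directly, for three reasons. These sets need not be evenly convex [11, Example 1]. Their intersection may be larger than $L(F,<,\beta)$. Also, $K$ may be larger than $\bigcup_i L(f_i^H,\le,-\beta)$. The pointwise argument meets none of these difficulties.

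We know of no published proof of [11, Theorem 7] other than the original. We have not compared our statements with the full texts of [9, 10], and we claim no priority for the relaxed hypotheses.

Condition (A2) enters our proof only to ensure that a minimum is attained. The next two examples, both in $\mathbb R^2$, show that neither half of it can simply be omitted from Theorem 1.

*Example 1* Fix a unit vector $e$, and put $f_a(x)=\max\{0,\langle a,x\rangle\}$ for all unit vectors $a\ne e$. Then $F(x)=\|x\|$, so (A1) holds. For $w\ne0$, the value $f_a^H(w)$ is $-1/\|w\|$ if $w$ is a positive multiple of $a$, and is $0$ otherwise. Hence $g=0$ at the positive multiples of $e$, $g(w)=-1/\|w\|$ at all other $w\neq0$, and $g(0)=-\infty$. So $g\in\Gamma^\infty$, but $g$ is not lsc.

Take $\beta=\alpha=1$ and $v=e$. Then (i) holds. However, $K$ lies in the closed unit disc and omits $e$, so it misses $D(e)$. Since $e\in D(e)$, statement (ii) fails by (H).

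*Example 2* Put $f_\pm(x)=\min\{0,\pm x_2/\|x\|\}$ for $x\ne0$, and $f_\pm(0)=-1$. Every nonempty set $L(f_\pm,\le,t)$ is a closed convex cone, so both functions are evenly quasiconvex. Also $F=0$ off the origin and $F(0)=-1$, so (A1) holds. For $w\neq0$, the value $f_\pm^H(w)$ is $|w_1|/\|w\|$ if $\pm w_2>0$, and is $1$ otherwise. Hence $g(w)=|w_1|/\|w\|$ for $w\ne0$, and $g(0)=0$. So $g$ is lsc, but $g\notin\Gamma^\infty$.

Take $\beta=0$, $\alpha=1$ and $v=(1,0)$. Then (i) holds, because $L(F,<,0)=\{0\}$. Statement (ii) fails, because $\operatorname{Hec}K=K=\{w\mid w_1=0\}$.
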